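\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\zug}[1]{\langle #1\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\True}{\mathtt{T}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}

\begin{document}

\title[Privacy against an observer that knows the transducer]{Synthesis with Privacy Against an Observer\\ That Knows the Transducer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In \emph{synthesis with privacy}, a system has to satisfy a specification while an observer, who sees only some of the signals, remains unable to evaluate a secret. Kupferman, Leshkowitz, and Shamash Halevy proved that the problem is 2EXPTIME-complete for LTL when the observer knows at most the specification. They left open the case in which the observer knows the synthesized transducer, and suspected that it is undecidable.

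We settle this case, and show that the answer is determined by the number of \emph{private coins}: hidden input signals on which neither the specification nor the secret depends. With $m$ output signals, $c$ coins, and an unrestricted number of other inputs, the problem is decidable if and only if $c\geq m$. For $c\geq m$, it is 3EXPTIME-complete for LTL and EXPTIME-complete for deterministic parity automata, and finite-state systems suffice. The algorithm handles arbitrary $\omega$-regular specifications and secrets, multiple and conditional secrets, and a budget for hiding signals. For $c<m$, the problem is undecidable already for the trivial specification and a single secret. In particular, the problem as originally posed is undecidable with one output signal.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Synthesis} turns a temporal specification into a reactive system that satisfies it in all environments \cite{PR89}. A correct system may still leak information, and so it is natural to add \emph{privacy} requirements to the input of the synthesis problem \cite{KL22}. Kupferman, Leshkowitz, and Shamash Halevy \cite{KLS25} introduced the following framework. The system and its environment interact via input signals $I$ and output signals $O$. A third party, the \emph{observer}, watches all the signals except for those in a set $\Hid$, which is chosen subject to a budget. The system has to realize a specification $\varphi$, and no observation may determine the truth value of a \emph{secret} $\psi$. Their main theorem states that for LTL this problem is 2EXPTIME-complete, and they extend it to an observer that knows that $\varphi$ holds.

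These guarantees rely on the design of the system being unknown. The computation that keeps the observer in doubt need not be one that the system can generate, and an observer who obtains the code, or reruns the synthesis algorithm, can rule it out. Accordingly, \cite[Section~6.2]{KLS25} defines privacy against an observer that knows the transducer. We call such an observer \emph{white-box}. It is shown there how to check a given transducer. The synthesis problem is left open, and is suspected to be undecidable.

Related problems are studied under the name \emph{opacity}. Dubreil, Darondeau, and Marchand \cite{DDM10} synthesize supervisors that are known to the attacker, for regular secrets on finite words. Xie, Yin, and Li \cite{XYL22} show that nondeterminism helps a publicly known supervisor to hide visits to secret states. For $\omega$-regular secrets, B\'erard, Chatterjee, and Sznajder \cite{BCS15} define disclosure with respect to all the runs of the model, rather than those of the chosen strategy. In epistemic synthesis, the procedure of \cite{BDF14} allows only positive occurrences of knowledge, whereas privacy asserts ignorance, and that of \cite{MM18} concerns agents who do not know the strategies. Finally, white-box privacy is a $\forall\exists$ property in HyperLTL. Synthesis is undecidable for that fragment as a whole \cite{FHL20}, but this does not determine the status of one particular property.

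In this paper we solve synthesis with white-box privacy. The deciding parameter is the number of \emph{private coins}, namely hidden inputs that are not mentioned in $\varphi$ and $\psi$. The system may read them in order to vary its behavior. As in \cite{KLS25}, privacy means that both values of the secret remain possible; no probabilities are involved. We prove that with $m$ output signals and $c$ coins,
\[
\text{\emph{synthesis with white-box privacy is decidable if and only if $c\geq m$.}}
\]

We start with the positive side. When $c\geq m$, the problem is 3EXPTIME-complete for LTL and EXPTIME-complete for deterministic parity automata (Theorem~\ref{main}). Thus, given one coin per output signal, the main theorem of \cite{KLS25} extends to the strongest observer considered there, with its budgets and its multiple and conditional secrets. The price is one exponential for LTL, and no change in the complexity class for automata. The lower bound for LTL applies also to an observer that knows only that the system realizes $\varphi$ (Corollary~\ref{knows realizes}).

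The difficulty is that the set of computations of a system is closed under limits. For every observation, the system has to contain a computation that satisfies $\psi$ and one that violates it, and these computations may converge to one that violates $\varphi$. Our main technical result is that every solution, even an infinite-state one, can be folded into a graph that has only polynomially many vertices, in the size of the automata, for each finite observation. The search for such a graph is an $\omega$-regular game. The use of a game in which a player announces sets of transitions, and the selection of optimal runs, follow the work of Boja\'nczyk \cite{Boj15} and of Colcombet and L\"oding \cite{CL08} on limitedness. Selecting optimal runs preserves reachability, but it may destroy the infinite computations that witness privacy. The new ingredient is Lemma~\ref{cuts}, which recovers them by cutting the observation online in linearly many ways. Its extremal argument is in the spirit of factorization forests \cite{Sim90}.

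We continue with the negative side. For every $c<m$, the problem is undecidable, already when the specification is trivial (Theorem~\ref{undec}). The case $c=0$ confirms the suspicion of \cite{KLS25}. With too few coins, the \emph{number} of histories that agree with an observation becomes a limited resource, and we use it to simulate a probabilistic automaton. The view of histories as a population of tokens is related to \cite{BDG19,HK23}, and the repeated restart of a probabilistic automaton is borrowed from Blondel and Tsitsiklis \cite{BT00}.

\section{Preliminaries}

\subsection{Synthesis}
Let $I$ and $O$ be disjoint finite sets of signals, and let $\Sigma=2^{I\cup O}$. An \emph{$(I/O)$-transducer} $\T$ has a finite set $S$ of states, an initial state, a transition function $S\times 2^I\to S$, and a labeling $S\to 2^O$. In round $t\geq 0$, it reads $i_t\in 2^I$, updates its state, and outputs the label $o_t$ of the new state. The word $(i_0\cup o_0)(i_1\cup o_1)\cdots$ is a \emph{computation} of $\T$, and $L(\T)$ is the set of all its computations. A \emph{strategy} is defined in the same way, except that $S$ may be infinite. We say that $\T$ \emph{realizes} $L_\varphi\subseteq\Sigma^\omega$ if $L(\T)\subseteq L_\varphi$.

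A transducer or a strategy \emph{with $c$ coins} reads, in addition to $I$, a set $C$ of $c$ fresh input signals. We erase the coins from its computations, so that $L(\T)\subseteq\Sigma^\omega$ also in this case.

\subsection{Synthesis with white-box privacy}
Let $\Hid\subseteq I\cup O$ be the set of \emph{hidden} signals, and let $\V=(I\cup O)\setminus\Hid$. The \emph{observation} of a finite or infinite word $w$ is its restriction $w|_\V$. A set $K\subseteq\Sigma^\omega$ \emph{covers} a language $L$ if for every $w\in K$ there is $w'\in K\cap L$ with $w'|_\V=w|_\V$. We say that $\T$ \emph{hides} a secret $L_\psi\subseteq\Sigma^\omega$ from a white-box observer if $L(\T)$ covers both $L_\psi$ and its complement.

In \emph{synthesis with white-box privacy and $c$ coins}, we are given $L_\varphi$, $L_\psi$, and $\Hid$. We have to find a transducer with $c$ coins that realizes $L_\varphi$ and hides $L_\psi$, or to report that there is none. For $c=0$, this is the problem of \cite[Section~6.2]{KLS25}. For $c>0$, it is the special case of that problem with inputs $I\cup C$ and hidden signals $\Hid\cup C$ in which the specification and the secret do not depend on $C$.

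In the version with a \emph{budget}, we are given a function $\s{cost}:I\cup O\to\mathbb N$ and a bound $b$ instead of $\Hid$, and may hide any set of total cost at most $b$. Hiding more signals never reveals a secret. Hence, lower bounds for a given $\Hid$ apply to this version too: give cost $0$ to the signals in $\Hid$, cost $1$ to the others, and take $b=0$.

\subsection{Multiple and conditional secrets}\label{multi}
Several secrets are hidden if each of them is. A \emph{conditional secret} $\zug{\theta,\psi}$ requires $\psi$ to be hidden only in observations from which the observer can deduce $\theta$. For a white-box observer, this means that $L(\T)$ covers both $\neg\theta\vee\psi$ and $\neg\theta\vee\neg\psi$. Thus, in all the variants, the privacy requirement is a list of languages that $L(\T)$ has to cover.

\subsection{Automata and LTL}
We write NBW, DBW, and DPW for nondeterministic B\"uchi, deterministic B\"uchi, and deterministic parity word automata. A DPW assigns to each state a \emph{rank} in $\{1,\ldots,d\}$, and a run is accepting if the maximal rank that it visits infinitely often is even. The size of an automaton includes the size of its alphabet. We identify formulas and automata with their languages, and use the following standard facts.
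\begin{itemize}
\item An LTL formula $\varphi$ has an equivalent NBW with $2^{O(|\varphi|)}$ states \cite{VW94}. A DPW and its complement have equivalent NBWs of polynomial size.
\item An NBW with $n$ states has an equivalent DPW with $2^{O(n\log n)}$ states and $O(n)$ ranks \cite{Saf88,Pit06}.
\item A Streett game with $N$ positions and $r$ pairs can be solved in time $N^{O(r)}\cdot 2^{O(r\log r)}$, and a winning strategy with memory $2^{O(r\log r)}$ can be computed within this time \cite{PP06}. A conjunction of parity conditions is a Streett condition, with at most one pair for each rank of each condition.
\end{itemize}

\begin{exa}\label{limit}
Let $I=\varnothing$ and $O=\Hid=\{g\}$. Without coins, a transducer has a single computation, and hides nothing from a white-box observer. With one coin, it hides the secret $g$ by copying the coin to $g$.

Coins do not always help. Let $I=\{r\}$, $O=\Hid=\{g\}$, $\varphi=\s F g$, and $\psi=\neg g\wedge(\s F r\to(\neg g)\Until r)$. Every observation has a completion that satisfies $\varphi\wedge\psi$ and one that satisfies $\varphi\wedge\neg\psi$. So $\psi$ can be hidden from an observer that knows only $\varphi$. Assume now that $\T$ hides $\psi$ from a white-box observer. By considering an observation in which $r$ first holds in round $t$, we see that $\T$ has a computation that starts with $\varnothing^t$. As this holds for all $t$, K\"onig's Lemma implies that $\varnothing^\omega\in L(\T)$. Hence $\T$ does not realize $\varphi$, whatever the number of its coins. \qed
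\end{exa}

\section{Solving Synthesis with Private Coins}\label{solve}

In this section we solve the problem for $c\geq|O|$. We first replace coins by nondeterminism. A \emph{behavior} is a nonempty prefix-closed set $P\subseteq\Sigma^*$ such that for all $x\in P$ and $i\in 2^I$, there is $o\in 2^O$ with $x\cdot(i\cup o)\in P$. Let $[P]$ be the set of infinite words all of whose finite prefixes are in $P$.

\begin{lem}\label{coins}
For every strategy $\T$, with any number of coins, there is a behavior $P$ with $[P]=L(\T)$. Conversely, if a behavior $P$ is recognized by a deterministic finite automaton with $N$ states and $c\geq|O|$, then there is a transducer $\T$ with $c$ coins and at most $N\cdot 2^{|O|}$ states such that $L(\T)=[P]$.
\end{lem}

\begin{proof}
For the first claim, let $P$ be the set of finite prefixes of words in $L(\T)$. If $w\in[P]$, then the finite sequences of coin values with which $\T$ generates a prefix of $w$ form an infinite, finitely branching tree. An infinite branch of this tree generates $w$.

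For the second claim, $\T$ runs the automaton and stores its last output. It interprets $|O|$ of the coins as a proposed output. It follows the proposal if the history then stays in $P$, and otherwise it takes a fixed output with which the history does stay in $P$.
\end{proof}

Fix $\Hid$, a DPW $\D$ for the specification, and NBWs $\A_1,\ldots,\A_k$ for the languages to be covered. Let $Q$, $q_0$, and $\delta$ be the state space, the initial state, and the transition function of $\D$, which we assume to be total, and let $d$ be the number of its ranks. A \emph{solution} is a behavior $P$ such that $[P]\subseteq L(\D)$ and $[P]$ covers each $L(\A_l)$.

\subsection{Schemes}
We arrange histories according to what the observer sees. A \emph{layered graph} $G$ has a finite, possibly empty, \emph{layer} $G_v$ of vertices for every finite observation $v\in(2^\V)^*$. Every vertex $x$ has a \emph{state} $q(x)\in Q$, whose rank is the rank of $x$. Edges are labeled by letters in $\Sigma$. An edge with label $\sigma$ that leaves $x\in G_v$ enters a vertex in $G_{v\cdot\sigma|_\V}$ whose state is $\delta(q(x),\sigma)$. The \emph{width} of $G$ is the supremum of the sizes of its layers. We say that $G$ is \emph{even} if on every infinite path, the maximal rank that appears infinitely often is even. It is \emph{total} if for every vertex $x$ and $i\in 2^I$, some edge that leaves $x$ has a label $\sigma$ with $\sigma\cap I=i$.

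A \emph{scheme} is an even and total layered graph $G$ with a \emph{root} in $G_\epsilon$, such that the root has state $q_0$, all the vertices are reachable from it, and the set $L(G)$ of labels of infinite paths from it covers each $L(\A_l)$. The labels of the finite paths from the root form a behavior $P_G$. By K\"onig's Lemma, $[P_G]=L(G)$, and so $P_G$ is a solution. Conversely, a solution $P$ is itself a scheme: the history $x$ lies in layer $x|_\V$, its state is the one that $\D$ reaches on $x$, and its edges lead to its one-letter extensions in $P$. The width of this scheme is in general unbounded. Our goal is to replace it by a scheme of polynomial width.

The first tool merges vertices while keeping a graph even. One can keep either the outgoing or the incoming edges of a suitable representative. The proof uses progress measures \cite{EJ91,Jur00}, and the version for incoming edges is an ordinal form of the choice of optimal runs in \cite{CL08,Boj15}.

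\begin{lem}\label{merge}
Let $G$ be an even layered graph, and consider an equivalence relation on its vertices in which equivalent vertices have the same layer and the same state. One can choose vertices $\s{lo}(K)$ and $\s{hi}(K)$ in every class $K$ so that the following two layered graphs, whose vertices are the classes, are even.
\begin{enumerate}
\item $G^{\s{out}}$ has a $\sigma$-edge from $K$ to $K'$ if $G$ has a $\sigma$-edge from $\s{lo}(K)$ to a vertex of $K'$.
\item $G^{\s{in}}$ has a $\sigma$-edge from $K$ to $K'$ if $G$ has a $\sigma$-edge from a vertex of $K$ to $\s{hi}(K')$.
\end{enumerate}
\end{lem}

\begin{proof}
For an odd rank $r$, write $x\succ_r y$ if there is a nonempty path from $x$ to $y$ on which the maximal rank, excluding that of $y$, is $r$. Since $G$ is even, there is no infinite $\succ_r$-chain. So we can define ordinals $\mu_r(x)=\sup\{\mu_r(y)+1: x\succ_r y\}$. Let $\mu_{\geq r}(x)$ be the tuple of the ordinals $\mu_{r'}(x)$, for odd $r'\geq r$. Tuples are ordered lexicographically, with higher ranks being more significant.

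Consider an edge from $x$ to $y$ and an odd $r\geq\s{rank}(x)$. Then $y\succ_r z$ implies $x\succ_r z$. Moreover, if $r=\s{rank}(x)$, then $x\succ_r y$. Hence,
\begin{equation}\label{pm}
\mu_{\geq r}(x)\geq\mu_{\geq r}(y),\quad\text{and the inequality is strict if } r=\s{rank}(x).
\end{equation}
Let $\s{lo}(K)$ and $\s{hi}(K)$ minimize and maximize $\mu_{\geq 1}$ in the finite set $K$. They then minimize and maximize every $\mu_{\geq r}$. Therefore, \eqref{pm} holds for all the edges of $G^{\s{out}}$ when $K$ is given the measure of $\s{lo}(K)$, and for all the edges of $G^{\s{in}}$ when $K$ is given the measure of $\s{hi}(K)$. In either graph, a path whose maximal recurring rank $r$ is odd would yield an infinite descending sequence of tuples $\mu_{\geq r}$, which is impossible.
\end{proof}

Note that if $G$ is total, then so is $G^{\s{out}}$. Also, if all the vertices of $G$ are reachable from a class $K$, then all the vertices of $G^{\s{in}}$ are reachable from $K$. Indeed, every other class has an incoming edge, which comes from the previous layer.

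\subsection{Keeping the witnesses}
Lemma~\ref{merge} may remove the infinite paths that witness covering. We now show how to keep enough of them. Throughout this subsection, fix a solution $P$ and one NBW $\A$ among $\A_1,\ldots,\A_k$. Let $S$ and $F$ be its sets of states and of accepting states, and let $n=|Q|\cdot|S|$.

Let $U$ be the product of $P$ and $\A$. Its vertices are the pairs $\zug{x,s}$ such that $x\in P$ and $\A$ can reach $s$ by reading $x$. The layer and the state of $\zug{x,s}$ are those of $x$. There is a $\sigma$-edge from $\zug{x,s}$ to $\zug{x\sigma,s'}$ if $x\sigma\in P$ and $s'$ is a $\sigma$-successor of $s$. Since $P$ is even, so is $U$.

Two vertices of $U$ are equivalent if they have the same layer, the same state of $\D$, and the same state of $\A$. We call the classes \emph{nodes}, and a node is \emph{accepting} if its state of $\A$ is in $F$. Let $N$ be the layered graph of nodes that contains the images of \emph{all} the edges of $U$. Its width is at most $n$, but it need not be even. A finite path in $N$ is \emph{real} if it is the image of a path in $U$. It is a \emph{$B$-path} if it is a concatenation of at most $B$ real paths. Note that a subpath of a $B$-path is a $B$-path.

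Consider an even rank $p$, and let $N^p$ be the subgraph of $N$ induced by the nodes of rank at most $p$. A path in $N^p$ is \emph{good} if it visits both a node of rank $p$ and an accepting node. An infinite concatenation of good paths satisfies the acceptance conditions of both $\D$ and $\A$. We would thus like to cut every observation into blocks that can be crossed by good paths. The cuts have to be chosen online, with no knowledge of the rest of the observation.

For $0\leq j\leq n$, let $B_j=9^{n-j}$. Consider finite observations $u$ and $v$, where $u$ is a proper prefix of $v$. The pair $\zug{u,v}$ is \emph{$j$-thin} if there is a set $X$ of at most $j$ nodes with the following property:
\begin{quote}
whenever a real path of $N^p$ leads from $y\in N_u$ to $y'\in N_v$, some $B_j$-path of $N^p$ from $y$ to $y'$ is good or visits $X$.
\end{quote}
We define \emph{$j$-cuts} by induction on the length. The empty word is a $j$-cut. A nonempty word $v$ is a $j$-cut if $\zug{u,v}$ is $j$-thin, where $u$ is the longest proper prefix of $v$ that is a $j$-cut. Both notions depend on $p$. Taking $X=N_u$ shows that every pair is $n$-thin, and so every word is an $n$-cut.

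\begin{lem}\label{cuts}
Let $\rho$ be the image in $N$ of an infinite path from the root of $U$, and let $\pi$ be its observation. Assume that $\rho$ visits accepting nodes infinitely often and that $p$ is its maximal recurring rank. Then there is $0\leq j\leq n$ such that infinitely many prefixes $u_0,u_1,\ldots$ of $\pi$ are $j$-cuts, and for almost all $i$ there is a good $B_j$-path in $N^p$ from $\rho(u_i)$ to $\rho(u_{i+1})$. Here, $\rho(u)$ is the node of $\rho$ in layer $u$.
\end{lem}

\begin{proof}
Let $j$ be the least number for which infinitely many prefixes of $\pi$ are $j$-cuts, and let $u_0,u_1,\ldots$ be these prefixes, in increasing order. We call each pair $\zug{u_i,u_{i+1}}$ a \emph{block}, and ignore the finitely many blocks that start before $\rho$ has entered $N^p$ forever. A block is \emph{bad} if no good $B_j$-path of $N^p$ leads from $\rho(u_i)$ to $\rho(u_{i+1})$. Assume by way of contradiction that infinitely many blocks are bad.

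Every block is $j$-thin, with some set $X$, and the segment of $\rho$ in it is real. Hence, in a bad block, some $B_j$-path of $N^p$ from $\rho(u_i)$ to $\rho(u_{i+1})$ visits $X$. In particular, $j\geq 1$. By the minimality of $j$, there is a longest prefix $u$ of $\pi$ that is a $(j-1)$-cut.

Choose $n^2+1$ bad blocks after $u$, so far apart that the segment of $\rho$ between any two of them is good. For the $h$-th of them, let $X_h$ be its set, let $\lambda_h$ be a path as above, and let $z_h$ be a node of $X_h$ on $\lambda_h$. Let $v$ be the end of the last chosen block. We prove that $\zug{u,v}$ is $(j-1)$-thin. This makes $v$ a $(j-1)$-cut, contradicting the choice of $u$.

A pair $\zug{y,y'}\in N_u\times N_v$ is \emph{open} if no good $B_{j-1}$-path of $N^p$ leads from $y$ to $y'$. The pair \emph{uses} $h$ if some $(B_j+2)$-path of $N^p$ from $y$ to $y'$ visits $z_h$. We claim that an open pair uses at most one index. Indeed, assume that it uses $h<h'$. Go from $y$ to $z_h$ along the path for $h$, then along $\lambda_h$ until it ends on $\rho$, then along $\rho$ to the start of $\lambda_{h'}$, then along $\lambda_{h'}$ to $z_{h'}$, and finally along the path for $h'$ to $y'$. The resulting path is good, as it contains a good segment of $\rho$. The number of its real pieces is at most
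\[
(B_j+2)+B_j+1+B_j+(B_j+2)=4B_j+5\leq B_{j-1},
\]
and so the pair is not open.

There are at most $n^2$ pairs. Hence some index $h$ is used by no open pair. We show that $X_h\setminus\{z_h\}$ witnesses that $\zug{u,v}$ is $(j-1)$-thin. Consider a real path of $N^p$ from $y\in N_u$ to $y'\in N_v$. If $\zug{y,y'}$ is not open, then there is nothing to prove. Otherwise, replace the segment of the path in the $h$-th chosen block by a $B_j$-path of $N^p$ that is good or visits $X_h$. The result is a $(B_j+2)$-path, and so also a $B_{j-1}$-path. It is not good, since the pair is open. It does not visit $z_h$, since the pair does not use $h$. Therefore, it visits $X_h\setminus\{z_h\}$.
\end{proof}

The numbers $B_j$ are exponential, but they do not affect the width of the graph that we construct next. They serve only to guarantee that it is even.

\begin{lem}\label{witness}
There is an even layered graph $G$ of width at most $n+4d(n+1)n^2$, with a root in $G_\epsilon$ whose state is $q_0$, such that the following hold.
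\begin{enumerate}
\item For every vertex in $G_v$, some history in $P$ with observation $v$ has the same state.
\item For every $w\in[P]\cap L(\A)$, some infinite path from the root has a label $w'\in L(\A)$ with $w'|_\V=w|_\V$.
\end{enumerate}
\end{lem}

\begin{proof}
Every vertex of $G$ will be a copy of a node, the root will be a copy of the node in $N_\epsilon$, and every edge will be a copy of an edge of $N$. This implies (1). It also implies that a path from the root that visits copies of accepting nodes infinitely often has a label in $L(\A)$. The graph consists of a trunk and of fans. The \emph{trunk} is the graph $U^{\s{in}}$ from Lemma~\ref{merge}. It is even, and all the nodes are reachable in it from the root.

Consider an even rank $p$, an index $0\leq j\leq n$, a $j$-cut $u$, and a node $y\in N^p_u$. We define the \emph{fan} $\Phi(p,j,y)$, which follows the $B_j$-paths of $N^p$ from $y$. For a vertex $x$ of $U$, let $f(x)\subseteq\{1,2\}$ contain $1$ if $x$ has rank $p$, and contain $2$ if its node is accepting. Form an auxiliary layered graph on the triples $\zug{x,b,f}$, where $x$ is a vertex of $U$ of rank at most $p$, $1\leq b\leq B_j$, and $f\subseteq\{1,2\}$. It has a $\sigma$-edge from $\zug{x,b,f}$ to $\zug{x',b',f\cup f(x')}$ in two cases:
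\begin{itemize}
\item $b'=b$, and $U$ has a $\sigma$-edge from $x$ to $x'$; or
\item $b'=b+1$, and $U$ has a $\sigma$-edge from a vertex equivalent to $x$ to $x'$.
\end{itemize}
Keep only the part that is reachable from the triples $\zug{x,1,f(x)}$ with $x\in y$. On an infinite path, $b$ is eventually constant, and the path then follows $U$. So the auxiliary graph is even. Declare two triples equivalent if they have the same node and the same $f$, and let $\Phi(p,j,y)$ be the $\s{in}$-graph of Lemma~\ref{merge}.

The fan is even and has width at most $4n$. Its vertices are pairs $\zug{z,f}$, and they are all reachable from its root, which is the class of the initial triples. Along each edge, $f$ accumulates the flags of the node entered. So every path from the root to a vertex $\zug{z,\{1,2\}}$ is a copy of a good path. Also, if there is a good $B_j$-path of $N^p$ from $y$ to $z$, then it lifts to the auxiliary graph, and so $\zug{z,\{1,2\}}$ is a vertex of the fan.

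We now connect the parts. In the fan $\Phi(p,j,y)$, consider each $j$-cut $u'$ that properly extends $u$ with no $j$-cut in between. Redirect every edge that enters a vertex $\zug{z,\{1,2\}}$ of layer $u'$ to the root of $\Phi(p,j,z)$. Then delete all the vertices of $\Phi(p,j,y)$ in layer $u'$ and in its extensions. In addition, for every edge of the trunk that enters a node $y$, and for every fan $\Phi(p,j,y)$, add an edge with the same source and label that enters the root of this fan. The resulting graph is $G$, and its root is that of the trunk.

For each $p$ and $j$, the layer $G_v$ meets only fans that start at the longest prefix of $v$ that is a $j$-cut. There are at most $n$ such fans, which gives the bound on the width. An infinite path of $G$ stays in the trunk, or eventually stays in one fan, or passes through infinitely many fans with the same $p$ and $j$. In the last case, it is eventually a concatenation of good paths, and its maximal recurring rank is $p$. Hence $G$ is even.

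For (2), take the path of $U$ that is induced by $w$ and by an accepting run of $\A$ on $w$. Its maximal recurring rank $p$ is even. Apply Lemma~\ref{cuts} to its image $\rho$. For a large enough $i\geq 1$, follow the trunk towards $\rho(u_i)$, and use the last step to enter the root of $\Phi(p,j,\rho(u_i))$. For every $i'\geq i$, there is a path in $G$ from the root of $\Phi(p,j,\rho(u_{i'}))$ to the root of $\Phi(p,j,\rho(u_{i'+1}))$ that is a copy of a good path. The concatenation of all these paths has observation $w|_\V$ and visits copies of accepting nodes infinitely often.
\end{proof}

\subsection{The algorithm}
Let $n_l$ be $|Q|$ times the number of states of $\A_l$, and let
\[
W=1+|Q|+\sum_{l=1}^k\bigl(n_l+4d(n_l+1)n_l^2\bigr).
\]

\begin{lem}\label{narrow}
If there is a solution, then there is a scheme of width at most $W$.
\end{lem}

\begin{proof}
Let $P$ be a solution. Apply Lemma~\ref{merge} to $P$, where two histories are equivalent if they have the same observation and the same state. The graph $P^{\s{out}}$ is even and total, and its width is at most $|Q|$. Let $G^l$ be the graph of Lemma~\ref{witness} for $\A_l$, and take the disjoint union of $P^{\s{out}},G^1,\ldots,G^k$. For each vertex of $G^l$, there is a vertex of $P^{\s{out}}$ with the same layer and state. Give the former a copy of all the outgoing edges of the latter. Finally, add a new root with a copy of the outgoing edges of all the $k+1$ roots, and keep the part reachable from it.

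The graph is total and its width is at most $W$. It is even, as an infinite path eventually stays in one of the $k+1$ parts. Consider an infinite path from the root, with observation $\pi$, and an index $l$. Every finite prefix of $\pi$ is the observation of a history in $P$. By K\"onig's Lemma, $\pi=w|_\V$ for some $w\in[P]$. Since $[P]$ covers $L(\A_l)$, we can choose $w$ in $L(\A_l)$. By Lemma~\ref{witness}, some path from the root has observation $\pi$ and a label in $L(\A_l)$.
\end{proof}

\begin{thm}\label{covering}
Given $\Hid$, a DPW $\D$, and NBWs $\A_1,\ldots,\A_k$, one can decide in exponential time whether there is a solution. If there is one, then one can construct, in exponential time, a deterministic finite automaton that recognizes a solution.
\end{thm}

\begin{proof}
We describe a game in which the player Builder presents a scheme layer by layer. Let $Y=Q\times\{1,\ldots,W\}$. In round $t$, Builder chooses a set $E_t\subseteq Y\times\Sigma\times Y$ of triples that respect $\delta$, and then her opponent chooses $a_t\in 2^\V$. A \emph{thread} of a play is a finite or infinite sequence $y_0,\sigma_0,y_1,\sigma_1,\ldots$ such that $y_0=\zug{q_0,1}$, and $\zug{y_t,\sigma_t,y_{t+1}}\in E_t$ and $\sigma_t|_\V=a_t$ in each of its steps. Builder wins if the following hold.
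\begin{enumerate}
\item If a thread reaches $y$ after $t$ steps, then for every $i\in 2^I$ there is $\zug{y,\sigma,y'}\in E_t$ with $\sigma\cap I=i$.
\item On every infinite thread, the maximal recurring rank is even.
\item For each $l$, if there is an infinite thread, then there is one whose label is in $L(\A_l)$.
\end{enumerate}
A strategy for Builder maps each finite observation $v$ to a set of triples. If it is winning, then the pairs $\zug{v,y}$ that are reached by threads form a scheme. Conversely, given a scheme of width at most $W$, number the vertices in each of its layers, giving the root the number $1$. Builder wins by responding to $v$ with the edges that leave layer $v$. By Lemma~\ref{narrow}, Builder thus wins iff there is a solution.

Builder has exponentially many moves. The negations of (1) and (2), and the existence of an infinite thread with a label in $L(\A_l)$, are each recognized by an NBW that guesses a thread and has polynomially many states. Determinize these NBWs, and complement the first two. By K\"onig's Lemma, there is no infinite thread iff the set of elements of $Y$ that are reached by threads becomes empty. So a DPW for the $l$-th condition in (3) also maintains this set, and moves to an accepting sink when it becomes empty. We obtain $k+2$ DPWs, each with exponentially many states and polynomially many ranks. Their product is a Streett game with exponentially many positions and polynomially many pairs. It can be solved in exponential time.

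If Builder wins, then she has a winning strategy that is computed by a machine with exponentially many states that reads $a_0,a_1,\ldots$. Let $G$ be the induced scheme. A deterministic automaton for $P_G$, when reading a word $x$, maintains the state of this machine on $x|_\V$ and the set of elements of $Y$ that are reached by threads labeled $x$. It accepts if this set is nonempty.
\end{proof}

We can now state the main result.

\begin{thm}[Synthesis with white-box privacy]\label{main}
Synthesis with white-box privacy and $c\geq|O|$ coins is 3EXPTIME-complete for specifications and secrets in LTL, and is EXPTIME-complete for specifications and secrets given by DPWs. This holds both for a given set $\Hid$ and with a budget, and also for multiple and conditional secrets.

Moreover, if some strategy, with any number of coins, meets the requirements, then so does a transducer with $|O|$ coins. Its size is at most triply exponential for LTL and exponential for DPWs.
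\end{thm}

\begin{proof}
Translate the specification to a DPW, and the languages to be covered (see Section~\ref{multi}) to NBWs. For DPWs, the translation is polynomial. For LTL, the DPW is doubly exponential and the NBWs are exponential. With a budget, go over the at most $|\Sigma|$ candidates for $\Hid$. By Lemma~\ref{coins}, every strategy that meets the requirements induces a solution. In that case, Theorem~\ref{covering} finds a solution that is recognized by a finite automaton, and Lemma~\ref{coins} turns it into a transducer. The lower bounds are proved in Theorems~\ref{lb dbw} and~\ref{lb ltl} below.
\end{proof}

\begin{rem}
The third exponential is due to the specification alone. When the specification is given by a DPW and the secrets are in LTL, the same algorithm runs in doubly exponential time.
\end{rem}

\section{Hiding Secrets from a White-Box Observer Is Hard}

The lower bounds in this section hold for every number of coins. For automata, the reduction of \cite[Theorem~3.6]{KLS25} carries over.

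\begin{thm}\label{lb dbw}
Synthesis with white-box privacy is EXPTIME-hard for every number of coins, already for the specification $\True$ and a secret given by a DBW.
\end{thm}

\begin{proof}
As in \cite{KLS25}, we reduce from the EXPTIME-hard problem of realizability of an NBW $\A$. Add hidden inputs that encode the states of $\A$, with at least one value that encodes no state. All the original signals are visible. The secret states that the hidden inputs spell an accepting run of $\A$ on the visible word, and it is recognized by a DBW of polynomial size. A transducer that realizes $\A$ and ignores the new inputs hides the secret, since each of its observations is generated with every sequence of hidden inputs. Conversely, if $\T$ hides the secret, then all its observations are accepted by $\A$. Fixing the coins and the hidden inputs yields a transducer that realizes $\A$.
\end{proof}

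For LTL, the idea is that the specification can force a hidden output to be truthful about two strings of exponential length, by letting the environment challenge it afterwards. Challenges of this kind are familiar from lower bounds for branching-time logics \cite{VS85}. Here, they let the secret compare addresses in a tape of doubly exponential length.

\begin{thm}\label{lb ltl}
Synthesis with white-box privacy is 3EXPTIME-hard for LTL, for every number of coins, already with two output signals and a single secret.
\end{thm}

\begin{proof}
By \cite{CKS81}, it suffices to reduce from acceptance by a fixed alternating Turing machine $M$ that uses space less than $K=2^{2^n}$, where $n$ is polynomial in the length of the input. We assume that every branch of $M$ reaches an accepting or a rejecting configuration, which then repeats forever. A configuration is a word of length $K$ over a fixed alphabet $\Gamma$, in which the first letter, and no other, is a border symbol $\vdash$. Its successor is determined by two bits $e$ and $u$: by $e$ if it is existential, and by $u$ if it is universal. There is a function $\s{next}$ such that the concatenation $s_0s_1\cdots$ of successive configurations satisfies
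\begin{equation}\label{rule}
s_{i+K+1}=\s{next}(s_i,s_{i+1},s_{i+2},e,u)\qquad\text{for all } i\geq 0,
\end{equation}
where $e$ and $u$ are the bits used for leaving the configuration that contains position $i$.

\smallskip\noindent\emph{The signals.}
The visible inputs are an $n$-bit \emph{index} $\s{ind}$, a letter in $\Gamma$, and the signals $a$, $u$, and $\s{end}$. The hidden inputs are an $n$-bit \emph{challenge} $\s{ch}$ and the signals $h$, $\s{mark}_1$, and $\s{mark}_2$. The output $e$ is visible, and the output $\s{eq}$ is hidden.

\smallskip\noindent\emph{The specification.}
A finite history is \emph{consistent} if it has no two rounds with the same index and different values of $a$ such that $\s{mark}_1$ holds in one and $\s{mark}_2$ holds in the other. Let
\[
\s{sel}=\bigwedge_{l=1}^n\bigl(\s{ind}_l\leftrightarrow(\neg\s{eq})\Until(\s{eq}\wedge\s X\,\s{ch}_l)\bigr),\qquad
\s{early}(\theta)=(\neg\s{eq})\Until(\theta\wedge\s F\,\s{eq}),
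\]
\[
\varphi=\bigwedge_{\ell\in\{a,\neg a\}}\neg\bigl(\s{early}(\s{mark}_1\wedge\s{sel}\wedge\ell)\wedge\s{early}(\s{mark}_2\wedge\s{sel}\wedge\neg\ell)\bigr).
\]
If $\s{eq}$ first holds in round $t$, then $\varphi$ forbids an inconsistency in rounds $0,\ldots,t$ at the index that is challenged in round $t+1$. The environment may challenge any index. Hence, a strategy realizes $\varphi$ iff, in all its computations, the history up to and including the first $\s{eq}$ is consistent.

\smallskip\noindent\emph{The secret.}
Let $\s{wf}$ state the following about the visible inputs. The index counts from $0$ modulo $2^n$, thereby splitting the rounds into \emph{blocks}. The letter is constant in each block. The values of $a$ in a block form its \emph{address}, most significant bit first, and the first address is $0$. The signal $\s{end}$ holds exactly in the last rounds of blocks with address $K-1$. The letter $\vdash$ appears exactly in the first block and in the blocks that follow an $\s{end}$. Finally, the letters of the blocks up to the first $\s{end}$ spell the initial configuration, padded with blanks.

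Let $\s{last}$ state that the index is $2^n-1$, and let $\s{at}$ state that $\s{ind}=\s{ch}$. An increment modulo $K$ flips the current address bit iff $\s{flip}=\s{last}\vee\s X(a\Until(a\wedge\s{last}))$ holds. With $\oplus$ denoting exclusive or, let $\s{jump}$ state that $\s{ch}$ is constant and that
\[
\s F\bigl(\s{at}\wedge\bigl(a\oplus\s{flip}\oplus\s X((\neg\s{at})\Until(\s{at}\wedge a))\bigr)\bigr).
\]
Given $\s{wf}$, some choice of $\s{ch}$ satisfies $\s{jump}$ iff the addresses fail to count modulo $K$.

Let $\s{cheat}$ state the following. The signal $\s{mark}_1$ holds exactly in the rounds of one block, and $\s{mark}_2$ holds exactly in the rounds of one later block. Exactly one $\s{end}$ occurs from the start of the former until just before the latter. The first $\s{eq}$ occurs in the last round of the latter. Finally, the letter of the block that follows the latter differs from the value of $\s{next}$ on the letters of the former block and of its two successors, and on the values of $e$ and $u$ at that $\s{end}$.

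Since $(\neg\s{last})\Until(\s{last}\wedge\s X\theta)$ evaluates $\theta$ at the start of the next block, all these properties have LTL formulas of polynomial size. Let $\s{acc}$ state that the letter carries an accepting state of $M$, and define
\[
\psi=h\wedge(\neg\s{wf}\vee\s{jump}\vee\s{cheat}\vee\s F\,\s{acc}).
\]

\smallskip\noindent\emph{Correctness.}
Assume that $M$ accepts. We describe a transducer $\T$ that uses no coins. It stores a configuration of $M$, starting with the initial one. At every $\s{end}$, it chooses $e$ by a memoryless winning strategy of the existential player, and updates the configuration according to $e$ and $u$. In other rounds, $e$ is false. It also stores the values of $a$ that have been marked at each index. It outputs $\s{eq}$ iff $\s{mark}_2\wedge\s{last}$ holds and the history is consistent. Thus, $\T$ realizes $\varphi$.

The output $e$ depends only on visible inputs, so each observation of $\T$ is generated with every sequence of hidden inputs. When $h$ is initially false, $\psi$ is violated. Let $h$ be initially true. If $\s{wf}$ fails, or the addresses do not count modulo $K$, then $\psi$ can be satisfied by its first two disjuncts. Otherwise, if the letters spell the sequence of configurations stored by $\T$, then $\s F\,\s{acc}$ holds. In the remaining case, the first wrong letter is in a position $i+K+1$ with $i\geq 0$, and \eqref{rule} fails for $i$. Mark the blocks $i$ and $i+K$. They have the same address, so $\T$ outputs $\s{eq}$ at the end of the second one, and $\s{cheat}$ holds. Hence $\T$ hides $\psi$.

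Assume now that $M$ rejects, and let $\T$ be a strategy that realizes $\varphi$. Fix the coins and the hidden inputs. Supply the correct encoding of the branch in which $e$ is chosen by $\T$ and $u$ by a winning strategy of the universal player. Let $\pi$ be the resulting observation. Consider a computation $w$ with observation $\pi$ of \emph{any} strategy that realizes $\varphi$. It satisfies $\s{wf}$, and satisfies neither $\s{jump}$ nor $\s F\,\s{acc}$. If it satisfied $\s{cheat}$, then by consistency the two marked blocks would have the same address. They would thus be in positions $i$ and $i+K$ for some $i$, contradicting \eqref{rule}. So $w$ violates $\psi$, and $\T$ does not hide $\psi$.
\end{proof}

The last paragraph of the proof uses very little knowledge about $\T$. An intermediate observer, who knows only that the system \emph{realizes} $\varphi$, is discussed in \cite[Section~6.2]{KLS25}. We formalize it with an observer that makes no assumption on the memory of the system. Let $R_\varphi$ be the union of $L(\T)$ over all the strategies $\T$ that realize $\varphi$. A transducer hides $\psi$ from this observer if each of its observations has completions in both $R_\varphi\cap L_\psi$ and $R_\varphi\setminus L_\psi$.

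\begin{cor}\label{knows realizes}
For LTL, and with no coins, synthesis with privacy against an observer that knows that the computation is in $R_\varphi$ is 3EXPTIME-complete.
\end{cor}

\begin{proof}
Hardness follows from the proof of Theorem~\ref{lb ltl}, as $L(\T)\subseteq R_\varphi$ for the transducer constructed there. For the upper bound, take a DPW for $\varphi$, and call a state \emph{winning} if its language is realizable. A word is in $R_\varphi$ iff its run is accepting and visits only winning states. Indeed, a strategy can follow such a word for as long as the inputs allow, and switch to a winning strategy at the first deviation. The converse is immediate. So $R_\varphi$ has a DPW of doubly exponential size. A transducer realizes $\varphi$ iff it realizes $R_\varphi$. We can therefore apply to $R_\varphi$ the algorithm of \cite[Section~6.1]{KLS25} for an observer that knows the specification, which is exponential in the given DPWs.
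\end{proof}

\section{When the System Has Too Few Coins}

In this section we show that the requirement $c\geq|O|$ in Theorem~\ref{main} cannot be relaxed even by one coin.

A \emph{simple probabilistic automaton} has a finite set $R$ of states, an initial state $r_0$, a set $F\subseteq R$ of accepting states, and two stochastic matrices $P_a$ and $P_b$ with entries in $\{0,\frac12,1\}$. For $w\in\{a,b\}^*$, let $\s{val}(w)$ be the probability of being in $F$ after reading $w$. It is undecidable whether there is a word $w$ with $\s{val}(w)\geq\frac12$. This follows from the construction of Condon and Lipton \cite{CL89}; see \cite[Theorems~1 and~7]{Rot24}, where the automaton either accepts some word with probability above $0.99$ or accepts every word with probability at most $0.01$.

\begin{thm}[Too few coins]\label{undec}
For all fixed $0\leq c<m$, synthesis with white-box privacy, $m$ output signals, and $c$ coins is undecidable. This holds already for the specification $\True$ and a single secret, given by an LTL formula or by a DBW, and also if infinite-state strategies are allowed.
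\end{thm}

\begin{proof}
Intuitively, the secret asks the system to guess, using its hidden outputs, a part of the next visible input. Of the histories that are still able to satisfy the secret, the environment can let at most a $2^{-m}$ fraction survive each round. The coins multiply their number by $2^c$, and the hidden inputs multiply it by $2^{m-c}$ times a matrix of our choice. The surviving histories thus evolve like a probability distribution.

\smallskip\noindent\emph{The construction.}
Consider a simple probabilistic automaton. Let $\Gamma=\{a,b,+,\#\}$, which we identify with $\{0,1\}^2$. The set of \emph{places} is $Z=R\cup\{\s{init},\s{pool},\s{ctl},p_1,p_2\}$. We call $p_1$ and $p_2$ \emph{probes}. For $\gamma\in\Gamma$, define a $Z\times Z$ matrix $M_\gamma$ as follows, with all the other entries being $0$.
\begin{itemize}
\item For all $\gamma$, we have $M_\gamma(\s{init},\s{pool})=M_\gamma(\s{init},\s{ctl})=M_\gamma(\s{ctl},\s{ctl})=1$, and $M_\gamma(\s{init},p_j)=M_\gamma(\s{ctl},p_j)=\frac12$ for $j\in\{1,2\}$.
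\item $M_+(\s{pool},\s{pool})=2$.
\item $M_a$ and $M_b$ agree with $P_a$ and $P_b$ on $R\times R$.
\item $M_\#(\s{pool},r_0)=1$, and $M_\#(r,r_0)=2$ for all $r\in F$.
\end{itemize}
Form a multigraph on $Z$ that has $2^{m-c}M_\gamma(z,z')$ edges with label $\gamma$ from $z$ to $z'$. Since $c<m$, these numbers are integers.

All the $m$ outputs are hidden, and we single out one of them, $g$. The hidden inputs encode an edge. Each edge has exactly one code, and some value encodes no edge. There are $m|Z|$ visible inputs, which encode a function $\chi:Z\to 2^O$. The \emph{letter} $\gamma(\chi)\in\Gamma$ is the pair of the values of $g$ in $\chi(p_1)$ and $\chi(p_2)$.

Let $\chi_t$, $e_t$, and $o_t$ be the visible input, the hidden input, and the output in round $t$. Round $t$ is \emph{sound} if the following hold:
\begin{itemize}
\item $e_t$ is an edge with label $\gamma(\chi_t)$;
\item the source of $e_t$ is $\s{init}$ if $t=0$, and is the target of $e_{t-1}$ otherwise; and
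\item $o_t=\chi_{t+1}(z)$, where $z$ is the target of $e_t$.
\end{itemize}
The secret $\psi$ holds if one of the following does:
\begin{enumerate}
\item[(i)] for some $t$, rounds $0,\ldots,t$ are sound and $e_t$ enters a probe; or
\item[(ii)] all the rounds are sound, and infinitely many $e_t$ are $\#$-edges that enter $r_0$.
\end{enumerate}
Soundness involves only adjacent rounds, so $\psi$ is expressible in LTL and by a DBW. The observations of any strategy are all the sequences $\chi_0\chi_1\cdots$, and $\psi$ is violated when $e_0$ is not an edge. Hence, a strategy hides $\psi$ iff for every such sequence, some choice of hidden inputs and coins satisfies $\psi$.

Given a strategy and $\chi_0,\ldots,\chi_t$, a \emph{token} at time $t$ is a choice of hidden inputs and coins for rounds $0,\ldots,t-1$ with which these rounds are sound. Its place is the target of its last edge, or $\s{init}$ if $t=0$. Let the row vector $x_t$ count the tokens in each place. A \emph{candidate} in round $t$ is a token at time $t$, extended by a value of the coins and by an edge with label $\gamma(\chi_t)$ that leaves its place. The number of candidates whose edge enters $z$ is
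\begin{equation}\label{count}
2^c\cdot 2^{m-c}\cdot(x_tM_{\gamma(\chi_t)})(z)=2^m\cdot(x_tM_{\gamma(\chi_t)})(z).
\end{equation}
The strategy gives each candidate an output, without knowing $\chi_{t+1}$. The tokens in place $z$ at time $t+1$ are the candidates that enter $z$ and whose output is $\chi_{t+1}(z)$.

\smallskip\noindent\emph{If $\s{val}(w)<\frac12$ for all $w$, then no strategy hides $\psi$.}
Fix a strategy. Choose $\chi_0$ arbitrarily. For each $t$ and $z$, let $\chi_{t+1}(z)$ be an output that is given to the fewest candidates that enter $z$ in round $t$. By \eqref{count}, we have $x_{t+1}\leq x_tM_{\gamma(\chi_t)}$ in every coordinate. It follows that $x_t(\s{init})+x_t(\s{ctl})\leq 1$, and so $x_t(p_j)\leq\frac12$, for all $t$. Thus there is never a token in a probe, and no computation with this observation satisfies (i).

Assume that some such computation satisfies (ii). Then $\gamma(\chi_t)=\#$ for infinitely many $t\geq 1$. Let $t<t'$ be consecutive such rounds, and let $w$ be the word of letters strictly between them. From time $t+1$ on, the place $\s{pool}$ is empty, and at time $t+1$ the only place in $R$ that may have tokens is $r_0$. If $w$ contains $+$, then $x_{t'+1}(r_0)=0$. Otherwise,
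\[
x_{t'+1}(r_0)\leq 2\,\s{val}(w)\cdot x_{t+1}(r_0).
\]
So the integer $x_{t+1}(r_0)$ decreases strictly from each such round to the next until it reaches $0$, and then it remains $0$. This contradicts (ii).

\smallskip\noindent\emph{If $\s{val}(w)\geq\frac12$ for some $w$, then some transducer hides $\psi$.}
Let $N=2^{|w|}$, and consider the \emph{plan} $\gamma_1\gamma_2\cdots=+^{|w|}\,\#\,(w\#)^\omega$. We define vectors $y_t$. The vector $y_0$ has a single unit, in $\s{init}$, and $y_1$ has one unit in $\s{pool}$ and one in $\s{ctl}$. For $t\geq 1$, obtain $y_{t+1}$ from $y_tM_{\gamma_t}$ by setting the entries of the probes to $0$ and, if $\gamma_t=\#$, lowering the entry of $r_0$ to $N$. This entry is indeed at least $N$: it is $N$ at the first $\#$, and $2N\s{val}(w)$ at each later one. The vectors are integral, as the probabilities after at most $|w|$ letters are multiples of $1/N$. The sequence of pairs $\zug{y_t,\gamma_t}$ is ultimately periodic.

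The transducer stores its position $t$ in this ultimately periodic sequence, and a \emph{name} $\zug{z,s}$ with $1\leq s\leq y_t(z)$. Initially, the name is $\zug{\s{init},1}$. Consider the triples that consist of a name $\zug{z,s}$ at time $t$, an edge with label $\gamma_t$ that leaves $z$, and a value of the coins. For $t=0$, we treat each of the four labels separately in the role of $\gamma_0$; the row of $\s{init}$ is the same for all of them. As in \eqref{count}, exactly $2^m(y_tM_{\gamma_t})(z')$ triples enter a place $z'$.
\begin{itemize}
\item If $z'$ is not a probe, then this number is at least $2^my_{t+1}(z')$. Fix a map from some of these triples onto $2^O\times\{1,\ldots,y_{t+1}(z')\}$. On a triple that is mapped to $\zug{o,s'}$, the transducer outputs $o$ and takes the name $\zug{z',s'}$.
\item If $z'=p_j$, then there are $2^{m-1}$ triples. Assign to them, bijectively, the $2^{m-1}$ outputs in which the value of $g$ differs from the $j$-th bit of $\gamma_{t+1}$. The transducer produces this output, and moves to a sink from the next round on.
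\end{itemize}
In all other situations, the transducer moves to a sink.

Fix an observation $\chi_0\chi_1\cdots$. By induction on $t$, if $\gamma(\chi_i)=\gamma_i$ for all $1\leq i<t$, then each name at time $t$ is held by some token in the corresponding place. Indeed, the name $\zug{z',s'}$ is taken by the triple that is mapped to $\zug{\chi_t(z'),s'}$ in round $t-1$.

Assume first that there is a least $t\geq 1$ with $\gamma(\chi_t)\neq\gamma_t$. Then, for some $j$, the value of $g$ in $\chi_t(p_j)$ differs from the $j$-th bit of $\gamma_t$. So one of the candidates that enter $p_j$ in round $t-1$ has output $\chi_t(p_j)$, and all its continuations satisfy (i). Otherwise, the letters follow the plan forever. Then the tokens in $R\cup\{\s{init},\s{pool}\}$ form an infinite, finitely branching tree. Along an infinite branch of this tree, all the rounds are sound, and in each round $t\geq 1$ with $\gamma_t=\#$ the edge enters $r_0$. This branch satisfies (ii).
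\end{proof}

Theorems~\ref{main} and~\ref{undec} together give the exact threshold.

\begin{cor}
For fixed $m$ and $c$, synthesis with white-box privacy, $m$ output signals, and $c$ coins is decidable iff $c\geq m$. In particular, synthesis with privacy against an observer that knows the transducer, as posed in \cite{KLS25}, is undecidable already with one output signal.
\end{cor}

\section{Directions for Future Research}

We determined how many private coins make synthesis against a white-box observer decidable, and found the complexity of the decidable case. Some finer questions remain. Our undecidability proof uses an unbounded number of input signals, and it would be interesting to know how few suffice. Our 3EXPTIME lower bound uses two output signals, and we do not know whether it holds for one.

The privacy that we guarantee is qualitative. If the coins are tossed at random, then an observer who cannot deduce the secret may still be able to guess it with high confidence. A natural next step is to bound this confidence. Another is to let the set of hidden signals change during the interaction, as proposed in \cite{KLS25}. Against a white-box observer, the decision to hide a signal is then itself a source of information.

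\end{document}
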